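\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{One Count Shows That the Subtour LP Implies the\\ Matrix-Tree Theorem Constraint for the TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gutekunst and Williamson \cite{GW} prove that every feasible point of the subtour elimination linear program on $n$ vertices gives the spanning trees a total weight of at least $n$, and so satisfies a semidefinite constraint of de Klerk, Pasechnik, and Sotirov \cite{KPS}. Their proof takes a bound of Ok and Thomassen for multigraphs and transfers it to real weights through rational extreme points and log-concavity of the determinant. This note replaces both the bound and the transfer by one self-contained count: the ways to build a spanning tree edge by edge have total weight at least $n!$, and each tree is built in $(n-1)!$ ways.
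\end{abstract}

\section{Introduction and the Matrix-Tree Theorem}

Lower bounds for the Traveling Salesman Problem (TSP) usually come from convex relaxations. The standard one is the subtour elimination linear program, and whenever a semidefinite programming (SDP) constraint is proposed for the TSP, one wants to know whether it excludes any point that this linear program allows.

One such constraint comes from counting spanning trees. Let $G=(V,E)$ be the complete graph on $n$ vertices, with a weight $x_e\geq 0$ on each edge, and let $\mathcal{T}_G$ be its set of spanning trees. Write
$$\tau(x)=\sum_{T\in\mathcal{T}_G}\prod_{e\in T}x_e.$$
Let $X$ be the weighted adjacency matrix and $D$ the diagonal matrix of its row sums, so that $L(X)=D-X$ is the {\bf Laplacian}. Kirchhoff's matrix-tree theorem (see Theorem VI.29 in Tutte \cite{Tutte}) states that $\det(L(X)_{-1})=\tau(x)$, where the subscript indicates that the first row and column are deleted.

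The incidence vector of a tour has $\tau(x)=n$, which led de Klerk, Pasechnik, and Sotirov \cite{KPS} to impose $\tau(x)\geq n$ as an SDP constraint. Gutekunst and Williamson showed that the linear program already enforces it:

\begin{thm}[Theorem 1.1 in Gutekunst and Williamson \cite{GW}]\label{thm:main}
Every feasible point $x\in\R^E$ of the subtour LP (\ref{eq:LP}) satisfies
$$\sum_{T\in\mathcal{T}_G}\prod_{e\in T}x_e\geq n.$$
\end{thm}

The only earlier proof that we know is the one in \cite{GW}, and it has two stages. The first is a theorem of Ok and Thomassen \cite{OT}: a $k$-edge-connected multigraph on $n$ vertices has at least $n(k/2)^{n-1}$ spanning trees. The second passes from multigraphs to real weights. Extreme points of the linear program are rational, so each can be scaled to an integer vector; a lemma on splitting edges converts that vector into a multigraph; and log-concavity of the determinant on positive definite matrices extends the bound to convex combinations. We give a one-paragraph proof in place of both stages. It takes place in the single graph $G$, treats real weights directly, and needs only the fact that a forest with $n$ vertices and $m$ edges has $n-m$ components.

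The closest earlier argument is Ok and Thomassen's own. As we recall it (we have not rechecked the published text), it is an induction on multigraphs: they count pairs consisting of a spanning tree and one of its edges, select an edge by averaging, and contract it. Our count can be obtained by unrolling that double count and adding weights, so the underlying idea should be credited to them. What we add is a form of it that requires no contraction, no choice of edge, and no integrality, so that the whole second stage disappears. The ingredients are also familiar elsewhere. Counting trees together with an ordering of their edges is the device in Pitman's proof of Cayley's formula \cite{Pitman}, and inequality (\ref{eq:key}) below is the estimate behind Karger's contraction algorithm \cite{Karger}. Lomonosov and Polesskii \cite{LP} prove a related extremal property of cycles for network reliability.

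Section \ref{sec:prelim} records the linear program and the SDP constraint, and Section \ref{sec:proof} proves Theorem \ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

An instance of the TSP assigns a cost $c_e$ to each edge of $G=K_n$ and asks for a cheapest Hamiltonian cycle. For $S\subseteq V$, let $\delta(S)$ be the set of edges between $S$ and $V\setminus S$, and abbreviate $\delta(\{v\})$ to $\delta(v)$. For $A\subseteq E$, put $x(A)=\sum_{e\in A}x_e$. The {\bf subtour LP} of Dantzig, Fulkerson, and Johnson \cite{DFJ} is
\begin{equation}\label{eq:LP}
\begin{array}{lll}
\min & \sum_{e\in E}c_ex_e & \\
\text{subject to} & x(\delta(v))=2, & v\in V,\\
& x(\delta(S))\geq 2, & \emptyset\neq S\subsetneq V,\\
& 0\leq x_e\leq 1, & e\in E.
\end{array}
\end{equation}
We call the first two families the {\bf degree constraints} and the {\bf cut constraints}. Weights may be zero, so working in the complete graph loses no generality.

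Under the degree constraints, $L(X)=2I-X$. The {\bf matrix-tree theorem constraint} of de Klerk et al.\ \cite{KPS} is
\begin{equation}\label{eq:MTT}
\det\left((2I-X)_{-1}\right)\geq n.
\end{equation}
The matrix here is positive semidefinite, and on such matrices a lower bound on the determinant can be imposed by linear matrix inequalities. This explains the use of (\ref{eq:MTT}) in SDPs but plays no part in the proof.

\section{The Matrix-Tree Theorem Constraint}\label{sec:proof}

We prove the bound from nonnegativity and the cut constraints alone, which is the more general form noted in Remark 3.4 of \cite{GW}.

\begin{prop}\label{prop:count}
Let $n\geq 2$, and let $x\in\R^E$ be nonnegative with $x(\delta(S))\geq 2$ whenever $\emptyset\neq S\subsetneq V$. Then $\tau(x)\geq n$.
\end{prop}

To build a spanning tree inside a tour, one has $n$ choices for the first edge, $n-1$ for the second, and so on down to $2$ for the last. The cut constraints guarantee at least this much choice, measured by weight, at every step.

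\begin{proof}
Call a sequence $(e_1,\dots,e_m)$ of distinct edges {\bf acyclic} if its edges form a forest, and give it weight $x_{e_1}\cdots x_{e_m}$. Let $W_m$ be the total weight of the acyclic sequences of length $m$, so that $W_0=1$. An acyclic sequence of length $m\leq n-2$ divides $V$ into $n-m\geq 2$ components $S_1,\dots,S_{n-m}$, counting isolated vertices. The edges that extend it to a longer acyclic sequence are exactly those joining two different components. Each of these lies in two of the cuts $\delta(S_i)$, and every other edge lies in none, so their total weight is
\begin{equation}\label{eq:key}
\frac12\sum_{i=1}^{n-m}x(\delta(S_i))\geq n-m.
\end{equation}
Multiplying by the weight of the sequence and summing over sequences gives $W_{m+1}\geq(n-m)W_m$. The acyclic sequences of length $n-1$ are the spanning trees, each listed in all $(n-1)!$ orders. Hence
\[
(n-1)!\,\tau(x)=W_{n-1}\geq n(n-1)\cdots 2=n!. \qedhere
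\]
\end{proof}

The main theorem follows, together with its determinant form.

\begin{thm*}[Theorem \ref{thm:main}, restated]
If $x$ is feasible for the subtour LP (\ref{eq:LP}) and $X$ is its weighted adjacency matrix, then
$$\det\left((2I-X)_{-1}\right)=\sum_{T\in\mathcal{T}_G}\prod_{e\in T}x_e\geq n.$$
\end{thm*}

\begin{proof}
The inequality is Proposition \ref{prop:count}. The equality is the matrix-tree theorem, since the degree constraints give $L(X)=2I-X$.
\end{proof}

The next two remarks are by-products and are not needed for the theorem.

\begin{rem}
Suppose that $x\geq 0$ and every cut has weight at least $k>0$. Since $\tau$ is homogeneous of degree $n-1$, applying Proposition \ref{prop:count} to $2x/k$ gives $\tau(x)\geq n(k/2)^{n-1}$. When $x_e$ is the multiplicity of $e$ in a multigraph, this is the bound of Ok and Thomassen \cite{OT}.
\end{rem}

\begin{rem}\label{rem:slack}
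Let $n\geq 3$ and let $x$ be feasible for (\ref{eq:LP}), so that $x(E)=n$. Any two distinct edges of $G$ form a forest, so
$$W_2=n^2-\sum_{e\in E}x_e^2=n(n-1)+\sum_{e\in E}x_e(1-x_e).$$
Using $W_{m+1}\geq(n-m)W_m$ only for $m\geq 2$ gives $W_{n-1}\geq(n-2)!\,W_2$, that is,
$$\tau(x)\geq n+\frac{1}{n-1}\sum_{e\in E}x_e(1-x_e).$$
The integral feasible points of (\ref{eq:LP}) are the tours. A feasible point therefore meets (\ref{eq:MTT}) with equality if and only if it is a tour.
\end{rem}

\section{Conclusion}

The redundancy of (\ref{eq:MTT}) for the subtour LP, discovered by Gutekunst and Williamson \cite{GW}, has a direct explanation. By the cut constraints, a forest with $j\geq 2$ components can be extended by edges of total weight at least $j$, and multiplying these bounds gives the theorem. No facts about extreme points or convexity are involved, and determinants enter only to put the conclusion in SDP form. By Remark \ref{rem:slack}, the same count shows that the constraint is slack at every fractional point of the subtour LP.

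\end{document}
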